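# DUALITY AND TOPOLOGY OF THE EFFICIENT SET IN CONE-D.C. PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a difference $f-g$ of Lipschitz cone-convex functions with values in $\mathbb R^p$ over a compact convex subset of $\mathbb R^n$, where $g$ depends on $k\ge1$ linear forms. The ordering cone is any closed pointed convex cone with nonempty interior. We construct a dual program in $k+p-1$ variables which has the same efficient values, and whose $\delta$-efficient sets are homotopy equivalent to the primal ones. For normalized data, the $\delta$-efficient set has $O(\delta^{-\gamma})$ components containing an efficient solution. The same bound holds for its persistent Betti numbers, with a constant independent of $n$. Here $\gamma=(3p-1)/4$ if $k=1$, and $\gamma=p-1+\frac12\min\{k,n-p+1\}$ if $k\ge2$. When $n\ge p$, this exponent is the best possible for every such cone.

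**Keywords** Cone-d.c. function, Efficient set, Duality theorem, Connected component, Persistent homology.

**2020 MR Subject Classification** 90C29, 90C26, 49N15, 55N31.

## §1. Introduction

A scalar d.c. program can be studied globally by convex analysis, through the optimality condition of Hiriart-Urruty [1] and the duality of Toland [2]. Yin and Li [3] began the corresponding theory for vector objectives. For order-complete spaces they obtained conditions for efficiency, and showed that an efficient value of the primal program is efficient for a dual program.

These results test one point at a time and do not describe the set of all solutions. For convex vector programs the classical description is connectedness [4,5]. It fails once a concave term is present, and there may be infinitely many components. We ask how many components and holes remain when the objectives are compared with a tolerance $\delta$.

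The closest results known to us count the topological features of a scalar function of $n$ variables that persist over a range of levels longer than $\delta$. There are $O(\delta^{-n})$ of them for a Lipschitz function [6], and $O(\delta^{-n/s})$ for a function in $W^{s,r}$ with $sr>n$ [7]. Only the first estimate applies here. A d.c. function need not lie in $W^{2,1}$, and the function which measures inefficiency is in general nonsmooth even for smooth objectives.

Suppose that there are $p$ objectives and that the concave part depends on $k$ linear forms, $1\le k\le n$. The choice $k=n$ is always allowed. Put

$$
\gamma=\begin{cases}\dfrac{3p-1}{4},&k=1,\\[2mm] p-1+\dfrac12\min\{k,\,n-p+1\},&k\ge2.\end{cases}\tag{1.1}
$$

For Lipschitz data on a compact convex set we prove the bound $O(\delta^{-\gamma})$. For $n\ge p$ we prove that $\gamma$ is the exact worst-case exponent. Each Pascoletti–Serafini scalarization obeys the bound $O(\delta^{-k/2})$, so the larger exponent for $p\ge2$ is a vector phenomenon. For instance, with two objectives and $n\ge3$, one concave variable gives $\gamma=5/4$ and two give $\gamma=2$. Order-completeness is never assumed.

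Several ideas come from earlier work. Differences of Moreau envelopes were used to regularize d.c. functions in [8], and separately convex Lagrangians occur in [9]. Morse-theoretic equivalences between a scalar d.c. function and its dual are studied in [10]. The use of near-critical sets follows Yomdin [11], and the exponent $k/2$ is familiar from Dudley's approximation of convex sets [12].

Section 2 proves an estimate for scalar d.c. functions. Section 3 contains the duality theorem. The upper bounds are derived in Section 4, and the examples showing sharpness occupy Section 5.

## §2. Barcode of a D.C. Function

We write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball. Homology is singular homology over a fixed field, and $H_*$ is the sum over all degrees.

Let $u$ be a continuous function on a compact convex set, or a continuous coercive function on a Euclidean space. The spaces $H_*(\{u<s\})$ and the maps induced by inclusion determine a multiset of intervals, the *barcode* of $u$ (see [13]). Each interval, or *bar*, records the levels at which a homology class is alive.

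**Definition 2.1.** *For $\delta>0$, $N(u,\delta)$ is the number of bars of $u$, in all degrees, of length greater than $\delta$.*

We use three standard facts. First,

$$
\operatorname{rank}\big(H_*(\{u<s\})\to H_*(\{u<s+\delta\})\big)\le N(u,\delta).\tag{2.1}
$$

Second, the stability theorem [13] gives

$$
N(u,\delta+2\eta)\le N(u',\delta)\quad\text{if }\sup|u-u'|\le\eta.\tag{2.2}
$$

Third, a smooth coercive Morse function has no more bars than critical points.

**Lemma 2.1.** *Let $S$ be a metric space and $K$ a convex subset of a Euclidean space. Let $\Psi:S\times K\to\mathbb R$ be continuous and convex in its second argument, and put $\Psi_0(a)=\inf_b\Psi(a,b)$. Then the projection $\{\Psi<s\}\to\{\Psi_0<s\}$ is a homotopy equivalence for every $s$.*

**Proof.** The open sets $\{a\mid\Psi(a,b)<s\}$, $b\in K$, cover $\{\Psi_0<s\}$. Take a subordinate locally finite partition of unity $(\chi_b)$ and put $\sigma(a)=\sum\chi_b(a)b$. By convexity, $a\mapsto(a,\sigma(a))$ is a section of the projection. The segment from any $(a,b)\in\{\Psi<s\}$ to $(a,\sigma(a))$ stays in that set. ∎

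These projections commute with the inclusions as $s$ increases, so they preserve barcodes.

For a convex function $\psi:\mathbb R^k\to\mathbb R$, let

$$\hat\psi(z)=\min_a\{\psi(a)+\tfrac12|a-z|^2\}$$

be its Moreau envelope [14], and let $\Pi z$ be the minimizer. Thus $\Pi z=a$ exactly when $z\in a+\partial\psi(a)$. Put

$$
\Gamma(a,z)=\psi(a)+\tfrac12|a-z|^2-\hat\psi(z).
$$

This is the least $\varepsilon$ for which $z$ is an $\varepsilon$-subgradient of $\psi+\frac12|\cdot|^2$ at $a$. Both $\hat\psi$ and $\frac12|\cdot|^2-\hat\psi$ are convex. Hence $\Gamma$ is convex in each argument, and its gradient in $z$ is 1-Lipschitz. Moreover,

$$
\Gamma(a,z)\ge\tfrac12|a-\Pi z|^2,\qquad \Gamma(a,z)=0\ \text{ for }z\in a+\partial\psi(a).\tag{2.3}
$$

**Lemma 2.2.** *Let $u$ be continuous on a compact convex set $Y$. Suppose that $u+\psi\circ A$ is convex, where $A$ is a linear map into $\mathbb R^k$. Define*

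$$
\hat u(z)=\min_{x\in Y}\{u(x)+\Gamma(Ax,z)\}.\tag{2.4}
$$

*Then $\hat u$ is coercive, has the same barcode as $u$, and has a 1-Lipschitz gradient. For every minimizer $x$ in (2.4), $\nabla\hat u(z)=\Pi z-Ax$.*

**Proof.** Since $\partial\psi$ is bounded on bounded sets, $|\Pi z|\to\infty$ as $|z|\to\infty$. Coercivity follows from (2.3).

The function $u(x)+\Gamma(Ax,z)$ is convex in $x$ and convex in $z$. Its two marginal functions are $u$ and $\hat u$. By Lemma 2.1 their barcodes agree.

Write $\hat u=\phi-\hat\psi$, where

$$\phi(z)=\min_{x\in Y}\{u(x)+\psi(Ax)+\tfrac12|Ax-z|^2\}.$$

The function $\phi$ is the marginal of a jointly convex function, and $\frac12|\cdot|^2-\phi$ is a maximum of affine functions. So both are convex. Consequently $\frac12|\cdot|^2\pm\hat u$ are convex, which means that $\hat u$ has a 1-Lipschitz gradient.

At $z$, the convex function $\phi$ is touched from above by a quadratic with gradient $z-Ax$. Thus $\nabla\phi(z)=z-Ax$. Similarly $\nabla\hat\psi(z)=z-\Pi z$, and the formula follows. ∎

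The next lemma is proved by an averaging argument of Kac–Rice type.

**Lemma 2.3.** *Let $U:\mathbb R^k\to\mathbb R$, $k\ge1$, be coercive with a 1-Lipschitz gradient, and let $Z=\{|\nabla U|\le\sqrt\delta\}$. Then*

$$N(U,\delta)\le(7k/\delta)^{k/2}\operatorname{vol}Z.$$

**Proof.** Convolve $U$ with a smooth even probability density supported in $\frac12\sqrt\delta\,B$. The result $V$ satisfies

$$|V-U|\le\delta/8,\qquad|\nabla V-\nabla U|\le\sqrt\delta/2,\qquad\|\nabla^2V\|\le1.$$

Put $\rho=\sqrt{\delta/(4k)}$. For $\alpha$ in the unit polydisc $\Delta\subset\mathbb C^k$, let

$$V_\alpha(z)=V(z)+\rho^2\sum_{j=1}^k\operatorname{Re}\big(\alpha_j\exp(iz_j/\rho)\big).$$

Then $|V_\alpha-U|\le3\delta/8$. Define $\Phi:\mathbb R^k\times\mathbb R^k\to\mathbb C^k$ by

$$\Phi_j(z,r)=\exp(-iz_j/\rho)\big(r_j+i\,\partial_jV(z)/\rho\big).$$

A point $z$ is critical for $V_\alpha$ if and only if $\alpha=\Phi(z,r)$ for some $r$. This $r$ is unique, and $\nabla^2V_\alpha(z)=\nabla^2V(z)-\operatorname{diag}r$. Since

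$$\exp(iz_j/\rho)\,d\Phi_j=\big(dr_j+\rho^{-2}\partial_jV\,dz_j\big)+i\rho^{-1}\big(d(\partial_jV)-r_j\,dz_j\big),$$

the absolute Jacobian of $\Phi$ is $\rho^{-k}|\det(\nabla^2V-\operatorname{diag}r)|$. By Sard's theorem, $V_\alpha$ is a Morse function for almost every $\alpha$.

If $\Phi(z,r)\in\Delta$, then $r\in[-1,1]^k$ and $|\nabla V(z)|\le\sqrt k\rho=\sqrt\delta/2$. Hence $z\in Z$, and the Jacobian is at most $(2/\rho)^k$. By the area formula, the mean number of critical points of $V_\alpha$ over $\Delta$ is at most

$$\pi^{-k}\,2^k(2/\rho)^k\operatorname{vol}Z\le(7k/\delta)^{k/2}\operatorname{vol}Z.$$

Choose a Morse function $V_\alpha$ with no more critical points than the mean, and apply (2.2). ∎

**Theorem 2.1.** *Under the assumptions of Lemma 2.2, with $k\ge1$,*

$$
N(u,\delta)\le(7k/\delta)^{k/2}\operatorname{vol}Z,\tag{2.5}
$$

*where*

$$
Z=\{|\nabla\hat u|\le\sqrt\delta\}\subset\{a+\xi\mid\operatorname{dist}(a,AY)\le\sqrt\delta,\ \xi\in\partial\psi(a)\}.\tag{2.6}
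$$

*In particular, if $AY$ lies in a ball of radius $R>0$ and $\psi$ is $L$-Lipschitz, $L>0$, then*

$$
N(u,\delta)\le\big(11+22\sqrt{LR/\delta}\,\big)^k.\tag{2.7}
$$

**Proof.** Lemmas 2.2 and 2.3 give (2.5), and (2.6) follows by taking $a=\Pi z$.

For (2.7), replace $A$ by $\lambda A$ and $\psi$ by $\psi(\cdot/\lambda)$, where $\lambda=\sqrt{L/R}$. Then $Z$ lies in a ball of radius $2\sqrt{LR}+\sqrt\delta$. Finally, $\operatorname{vol}B\le(17.1/k)^{k/2}$ and $7\cdot17.1<11^2$. ∎

The bound (2.7) depends neither on the convex part nor on the dimension of $Y$. Its form is optimal also in $k$. To see this, take a maximal $3\sqrt\delta$-separated set $S\subset B\subset\mathbb R^k$, and let $u=\frac12\operatorname{dist}(\cdot,S)^2$ on $B$. One may take $\psi=\frac12|\cdot|^2-\frac12\operatorname{dist}(\cdot,S)^2$ and $L=R=1$, while $N(u,\delta)\ge\#S\ge(9\delta)^{-k/2}$.

## §3. Duality of Cone-D.C. Programming

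Let $D\subset\mathbb R^p$ be a closed pointed convex cone, and fix $e\in\operatorname{int}D$. We write $y\le_Dy'$ for $y'-y\in D$, and $y<_Dy'$ for $y'-y\in\operatorname{int}D$. A function is $D$-convex if it satisfies the convexity inequality for $\le_D$.

Put $q=p-1$. Choose a linear functional which is positive on $D\setminus\{0\}$ as the last coordinate. We can then choose coordinates $y=(\bar y,y_p)\in\mathbb R^q\times\mathbb R$ and a constant $\kappa\ge1$ such that $e=(0,1)$ and

$$
\{y_p\ge\kappa|\bar y|\}\subset D\subset\{y_p\ge|\bar y|\}.\tag{3.1}
$$

The scalarizing function $\tau(y)=\min\{s\mid y\le_Dse\}$ of [15] is sublinear and $D$-increasing. It has the form

$$\tau(y)=y_p+\theta(\bar y),\qquad|t|\le\theta(t)\le\kappa|t|.$$

Let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $f,g:X\to\mathbb R^p$ be Lipschitz and $D$-convex. Consider

$$
\text{(P):}\qquad D\text{-min }F(x)=f(x)-g(x)\quad\text{s.t. }x\in X.
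$$

A point $x$ is *efficient* if $F(x')\le_DF(x)$ implies $F(x')=F(x)$. It is *weakly efficient* if no $x'$ satisfies $F(x')<_DF(x)$.

**Definition 3.1.** *(P) has rank at most $k$ if $g=h\circ A$, where $A:\mathbb R^n\to\mathbb R^k$ is linear and $h$ is Lipschitz and $D$-convex on $AX$. It is normalized if, in addition, $X\subset B$, $\|A\|\le1$, and $f,h$ are 1-Lipschitz.*

Every program has rank at most $n$ and can be normalized by scaling.

**Definition 3.2.** *For $\delta>0$, the $\delta$-efficient set $E_\delta$ consists of those $x\in X$ for which no $x'\in X$ satisfies $F(x')+\delta e\le_DF(x)$.*

Define

$$
w(x,t)=\tau\big(F(x)-(t,0)\big),\qquad v(t)=\min_{x\in X}w(x,t),\qquad u(x)=F_p(x)-v(\bar F(x)).
$$

Then $F(X)+D$ is the epigraph of $v$. Hence $u\ge0$ and $E_\delta=\{u<\delta\}$. The weakly efficient set is $E_0=\{u=0\}$. Sublinearity gives

$$
w(x,t)\le w(x,t')+\theta(t'-t),\qquad v(t)\le v(t')+\theta(t'-t).\tag{3.2}
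$$

In particular, $v$ is $\kappa$-Lipschitz.

By (3.1), $h_p$ is convex. From now on, $\psi$ is a convex extension of $(1+\kappa)h_p$ to $\mathbb R^k$ with the same Lipschitz constant.

**Lemma 3.1.** *The function $w(x,t)+\psi(Ax)$ is jointly convex.*

**Proof.** By (3.1), the linear map $y\mapsto(1+\kappa)y_pe-y=(-\bar y,\kappa y_p)$ sends $D$ into $D$. Therefore

$$F+(\psi\circ A)e=f+\big((1+\kappa)g_pe-g\big)$$

is $D$-convex. Subtract $(t,0)$ and apply the convex increasing function $\tau$. ∎

**Lemma 3.2.** *Let $T\subset\mathbb R^q$ be a convex set containing $\bar F(X)$, and let $\vartheta\ge\theta$ be a finite sublinear function. On $X\times T$ put*

$$u^\vartheta(x,t)=F_p(x)+\vartheta(\bar F(x)-t)-v(t).$$

*Then the projection $\{u^\vartheta<s\}\to\{u<s\}$ is a homotopy equivalence for every $s$.*

**Proof.** Let $t_\alpha=(1-\alpha)t+\alpha\bar F(x)$ for $0\le\alpha\le1$. By (3.2),

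$$-v(t_\alpha)\le-v(t)+\alpha\vartheta(\bar F(x)-t).$$

Also $\vartheta(\bar F(x)-t_\alpha)=(1-\alpha)\vartheta(\bar F(x)-t)$. Hence $u^\vartheta(x,t_\alpha)\le u^\vartheta(x,t)$. Since $u^\vartheta(x,\bar F(x))=u(x)$, this is a deformation retraction of $\{u^\vartheta<s\}$ onto the graph of $\bar F$ over $\{u<s\}$. ∎

The dual of (P) is the unconstrained program

$$
\text{(Q):}\qquad D\text{-min }\hat F(z,t)=(t,W(z,t))\quad\text{s.t. }(z,t)\in\mathbb R^k\times\mathbb R^q,
$$

where

$$
W(z,t)=\min_{x\in X}\{w(x,t)+\Gamma(Ax,z)\}.\tag{3.3}
$$

By Lemma 3.1, each value of $W$ is obtained by solving a convex program.

**Theorem 3.1 (Duality).** *Let (P) have rank at most $k$. Then:*

*i) $\hat F(z,t)+\frac12|z|^2e$ is $D$-convex, so (Q) is a cone-d.c. program.*

*ii) (P) and (Q) have the same efficient values.*

*iii) For every $\delta>0$, their $\delta$-efficient sets are homotopy equivalent. The induced isomorphisms of homology commute with the inclusions as $\delta$ increases.*

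*iv) For every $y$, the sets $\{F<_Dy\}$ and $\{\hat F<_Dy\}$ are homotopy equivalent.*

**Proof.** i) By Lemma 3.1, $W(z,t)+\hat\psi(z)$ is the marginal of a jointly convex function. Add the convex function $\frac12|z|^2-\hat\psi(z)$.

ii) Since $\Gamma\ge0$, a minimizer $x$ in (3.3) satisfies $F(x)\le_D\hat F(z,t)$. Conversely, for $x\in X$ and $z\in Ax+\partial\psi(Ax)$, (2.3) gives $\hat F(z,\bar F(x))\le_DF(x)$. Thus

$$\hat F(\mathbb R^k\times\mathbb R^q)+D=F(X)+D.$$

As $D$ is pointed, the efficient values of either program are the minimal points of this set.

iii) The common set in ii) is the epigraph of $v$. So the $\delta$-efficient set of (Q) is $\{W-v<\delta\}$. The function

$$w(x,t)+\Gamma(Ax,z)-v(t)$$

is convex in $x$ and convex in $z$. Minimizing in $x$ gives $W-v$, and minimizing in $z$ gives $u^\theta$. Apply Lemma 2.1 twice, and then Lemma 3.2 with $T=\mathbb R^q$. All the maps used are projections, so they commute with inclusions.

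iv) Write $y=(t^0,s)$. By Lemma 2.1, $\{F<_Dy\}=\{w(\cdot,t^0)<s\}$ is homotopy equivalent to $\{W(\cdot,t^0)<s\}$. On the other hand,

$$\{\hat F<_Dy\}=\{(z,t)\mid W(z,t)+\theta(t-t^0)<s\}.$$

The function on the right is convex in $t$. By (3.2), its minimum in $t$ is $W(z,t^0)$. Lemma 2.1 applies again. ∎

The two inequalities in the proof of ii) also convert efficient solutions of either program into efficient solutions of the other. For comparison, Theorem 4.2 of [3] passes from primal to dual solutions and uses $np$ dual variables.

**Corollary 3.1.** *If $k=0$, every $E_\delta$ with $\delta>0$ is contractible. If $k\ge1$ and $j\ge k+p-1$, then $H_j(E_\delta)=0$, and the Čech cohomology $\check H^j(E_0)$ vanishes.*

**Proof.** For $k=0$ we have $W=v$, so the dual $\delta$-efficient set is $\mathbb R^q$. In general it is an open subset of $\mathbb R^{k+p-1}$. The sets $E_\delta$ form a neighbourhood base of the compact set $E_0$ in $X$, so $\check H^j(E_0)$ is the direct limit of the spaces $H^j(E_\delta)$. ∎

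## §4. Upper Bounds for the Efficient Set

We begin with a single scalarized problem.

**Theorem 4.1 (Bound for Level Sets).** *Let (P) be normalized and of rank at most $k$, $k\ge1$. For every $y\in\mathbb R^p$ and $\delta>0$,*

$$N\big(\tau(F-y),\delta\big)\le\big(11+22\sqrt{(1+\kappa)/\delta}\,\big)^k.$$

*The same number bounds the rank of $H_*(\{F<_Dy\})\to H_*(\{F<_Dy+\delta e\})$.*

**Proof.** We have $\tau(F-y)=w(\cdot,\bar y)-y_p$. Use Lemma 3.1, (2.7) and (2.1). ∎

**Definition 4.1.** *$\beta_0(\delta)$ is the number of components of $E_\delta$ which contain an efficient solution, and*

$$\beta(\delta)=\operatorname{rank}\big(H_*(E_{\delta/2})\to H_*(E_\delta)\big).$$

Efficient solutions belong to $E_{\delta/2}$. So (2.1) gives $\beta_0(\delta)\le\beta(\delta)\le N(u,\delta/2)$.

**Theorem 4.2 (Bound for Efficient Sets).** *Let (P) be normalized and of rank at most $k$, $1\le k\le n$, and let $\gamma$ be given by (1.1). There is a constant $C$, depending only on $k,p,\kappa$, such that*

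$$\beta_0(\delta)\le\beta(\delta)\le N(u,\delta/2)\le C\delta^{-\gamma},\qquad0<\delta\le1.$$

**Proof.** The function $F$ is 2-Lipschitz. After adding a constant to $f$, we may assume that $T=4B$ contains $\bar F(X)$.

In each step we construct a function $u'$ on $X\times T$ within $C\delta$ of some $u^\vartheta$, and estimate $N(u',\delta)$. By Lemma 3.2 and (2.2), this estimates $N(u,C'\delta)$. Rescaling $\delta$ by a constant then gives the assertion.

i) *The exponent $q+k/2$.* Put

$$v_\delta(t)=\min_{t'\in\mathbb R^q}\{v(t')+|t-t'|^2/(2\delta)\}.$$

This function is $\kappa$-Lipschitz, and $0\le v-v_\delta\le\kappa^2\delta/2$. Moreover, $|t|^2/(2\delta)-v_\delta(t)$ is a maximum of affine functions. Let

$$u'=w-v_\delta,\qquad\tilde A(x,t)=(Ax,t/\sqrt\delta),\qquad\tilde\psi(a,b)=\psi(a)+\tfrac12|b|^2.$$

By Lemma 3.1, $u'+\tilde\psi\circ\tilde A$ is convex. By (2.6), the corresponding set $Z\subset\mathbb R^k\times\mathbb R^q$ lies in $\{|z_1|\le C,\ |z_2|\le C\delta^{-1/2}\}$. Therefore

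$$N(u',\delta)\le C\delta^{-(k+q)/2}\,\delta^{-q/2}=C\delta^{-q-k/2}.$$

ii) *The exponent $(n+q)/2$.* This is needed only when $n<k+q$, so the constants in this step may depend on $n$. Put $K=\kappa+3$, take $\vartheta=K|\cdot|$, and let

$$u'(x,t)=F_p(x)+K|\bar F(x)-t|-v_\delta(t).$$

For $|\mu|\le1$, the functions $f_p+\langle\mu,\bar f\rangle$ and $g_p-\langle\mu,\bar g\rangle$ are convex by (3.1). Add them, subtract $\langle\mu,t\rangle$, and maximize over $\mu$. This shows that $|\bar F-t|+f_p+g_p$ is jointly convex.

Let $\psi_0$ be a convex extension of $Kf_p+(K+1)g_p$ to $\mathbb R^n$ with the same Lipschitz constant. Theorem 2.1 applies to $u'$ with

$$\tilde A(x,t)=(x,t/\sqrt\delta),\qquad\tilde\psi(a,b)=\psi_0(a)+\tfrac12|b|^2.$$

Let $\Pi_0,\Gamma_0$ correspond to $\psi_0$. For $z=(z_1,z_2)$ put $t'=\sqrt\delta\,z_2/2$. The proximal point of $z$ is $(\Pi_0z_1,z_2/2)$, and the function minimized in (2.4) is

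$$u'(x,t)+\Gamma_0(x,z_1)+|t-t'|^2/\delta.\tag{4.1}$$

If $z\in Z$ and $(x,t)$ is a minimizer, the gradient formula of Lemma 2.2 gives

$$|x-\Pi_0z_1|\le\sqrt\delta,\qquad|t-t'|\le\delta.$$

The last term of (4.1) therefore has slope at most 2 at $t$. If $t\ne\bar F(x)$, moving $t$ towards $\bar F(x)$ inside $T$ would decrease (4.1) at an initial rate of at least $K-\kappa-2=1$. Hence $t=\bar F(x)$.

Fix $z_1$. The possible points $x$ form a set of diameter at most $2\sqrt\delta$. So the possible $t'$ form a set of diameter at most $4\sqrt\delta+2\delta$, and the possible $z_2$ form a set of diameter at most 12. Also $|z_1|\le C$ by (2.6). Thus $\operatorname{vol}Z\le C$, and

$$N(u',\delta)\le C\delta^{-(n+q)/2}.$$

Steps i) and ii) prove the theorem for $k\ge2$.

iii) *The case $k=1$.* Take a $\sqrt\delta$-net $z^1,\dots,z^J$ of $[-2-\kappa,2+\kappa]$ with $J\le C\delta^{-1/2}$. For $a\in AX$, the function $\Gamma(a,\cdot)$ attains its minimum 0 in this interval. Its derivative is 1-Lipschitz, so $\min_j\Gamma(a,z^j)\le\delta/2$.

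The functions $v_j=W(z^j,\cdot)$ are convex and $\kappa$-Lipschitz. By (3.3),

$$v\le\min_jv_j\le v+\delta/2.$$

The function $\sum_jv_j-\min_jv_j=\max_j\sum_{l\ne j}v_l$ is convex. So Theorem 2.1 applies to

$$u'=w-\min_jv_j,\qquad\tilde A(x,t)=(Ax,\sqrt J\,t),\qquad\tilde\psi(a,b)=\psi(a)+\sum_jv_j(b/\sqrt J).$$

The last sum is $\kappa\sqrt J$-Lipschitz. By (2.6), $Z\subset\{|z_1|\le C,\ |z_2|\le C\sqrt J\}$. Hence

$$N(u',\delta)\le C\delta^{-(1+q)/2}J^{q/2}\le C\delta^{-(3p-1)/4}.\qquad∎$$

## §5. Sharpness of the Exponent

**Theorem 5.1 (Lower Bound).** *Let $n\ge p$ and $1\le k\le n$, and fix $D$ and $e$ as in Section 3. There is $c>0$ such that, for every sufficiently small $\delta$, some normalized program of rank at most $k$ satisfies*

$$\beta_0(\delta)\ge c\,\delta^{-\gamma}\big(\log(1/\delta)\big)^{-2(p-1)}.$$

*The logarithmic factor can be omitted if $k=1$, or if $k\ge3$ and $n>p$.*

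In the examples, one part of $X$ is mapped many times onto the same hypersurface. The other parts produce thin walls just below this hypersurface, which cut all its copies into pieces.

We work on $X=[0,2q+1]\times[0,1]^{n-1}$ and write $x=(x',x'')$, where $x'=(x_1,\dots,x_k)$. We take

$$g=K|x'|^2e,\qquad f=F+g.$$

The constant $K$ and the Lipschitz constant of $F$ will be bounded independently of a small parameter $\epsilon$. A fixed scaling of $x$ and $F$ then normalizes the program and multiplies $\epsilon$ by a constant.

Put $I_i=[2i,2i+1]$ for $0\le i\le q$. Fix smooth functions $\chi_i:\mathbb R\to[0,1]$ which equal 1 within distance $1/4$ of $I_i$ and vanish at distance at least $1/3$ from it.

**Example 5.1** ($k=1$). Let $\nu$ be a positive integer, and put $\epsilon=1/(16\nu^4)$ and $t=(x_2,\dots,x_{q+1})$.

Let $\sigma$ be the 1-periodic function equal to $r(1-r)$ on $[0,1]$. Fix a smooth $\zeta_0:\mathbb R\to[0,1]$, supported in $[-1/4,1/4]$, with $\zeta_0(0)=1$. Put

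$$\omega(r)=\sum_{j\in\mathbb Z\cap\nu^2I_0}\zeta_0(\nu^2r-j)-\sum_{i=1}^q\ \sum_{j\in\mathbb Z\cap\nu^2I_i}\zeta_0(\nu^2r-j),$$

$$\bar F=K_0t,\qquad F_p=|t|^2+\frac1{2\nu^2}\sum_{i=1}^q\chi_i(x_1)\,\sigma(\nu t_i-x_1)+\epsilon\,\omega(x_1).$$

The functions $F_p$ are uniformly Lipschitz on $X$. Choose $K_0$ strictly larger than a common Lipschitz constant.

i) *Convexity.* In the sense of distributions, $\sigma''$ is $-2$ plus a positive measure on $\mathbb Z$. So the Hessian of $F_p$ is a positive semidefinite measure plus a uniformly bounded matrix function whose $t$-block is at least the identity. Consequently $F_p+Kx_1^2$ is convex for a fixed $K$. As $\bar F$ is linear, $f$ is $D$-convex.

Divide $\{x\in X\mid x_1\in I_0\}$ into $\nu^{2+3q}$ cells by the hyperplanes $x_1\in\nu^{-2}\mathbb Z$ and $t_i\in\nu^{-3}\mathbb Z$.

ii) *The boundaries of the cells in $X$ miss $E_\epsilon$.* If $x_1\in I_0\cap\nu^{-2}\mathbb Z$, moving $x_1$ to the midpoint of a grid interval lowers $F$ by $\epsilon e$.

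If $t_i\in\nu^{-3}\mathbb Z$, choose $r\in I_i\cap\nu^{-2}\mathbb Z$ with $\nu t_i-r\in\mathbb Z$. Then $F_p(r,t)=|t|^2-\epsilon$, whereas $F_p(x_1,t)\ge|t|^2$ for $x_1\in I_0$.

iii) *The centres of the cells are efficient.* At a centre $x$ we have $F(x)=(K_0t,|t|^2)$ and $\nu t_i\in\nu^{-2}(\mathbb Z+\frac12)$ for all $i$.

Suppose that $\omega(r)<0$. Then $\chi_i(r)=1$ for some $i\ge1$, and $\operatorname{dist}(\nu t_i-r,\mathbb Z)\ge1/(4\nu^2)$. Since $\sigma\ge\frac12\operatorname{dist}(\cdot,\mathbb Z)$, the middle term of $F_p(r,t)$ is at least $\epsilon$. Therefore $F_p(r,t)\ge|t|^2$ for every $r$.

If $F(r,\tilde t)\le_DF(x)$, then (3.1) gives

$$K_0|t-\tilde t|\le|t|^2-F_p(r,\tilde t)\le F_p(r,t)-F_p(r,\tilde t).$$

The choice of $K_0$ forces $\tilde t=t$, and then $F(r,\tilde t)=F(x)$.

It follows that $\beta_0(\epsilon)\ge\nu^{2+3q}=(16\epsilon)^{-(3p-1)/4}$.

**Example 5.2** ($k\ge2$). Put $m=\min\{k,n-q\}$ and $\nu=\lfloor\epsilon^{-1/2}\rfloor$. Let $d=3$ if $k\ge3$ and $n>p$, and let $d=2$ otherwise. Then $d\le k$ and $d+q-1\le n$.

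To place the walls, we use a finite version of the functions with many critical values due to Whitney [16] and Grinberg [17]. Let $S$ consist of the $2^r$ integers having $r$ digits in base $2^d$, each digit being 0 or 1. Every integer in $[0,M)$, where $M=2^{dr}$, has the form $\sum_{l=1}^d2^{l-1}a_l$ with $a_l\in S$. The gaps between consecutive members of $S$ fall into classes $j=0,\dots,r-1$. Class $j$ has $2^{r-1-j}$ gaps, each of size at most $2^{dj}$.

Construct a smooth nondecreasing function $\eta$ which takes each value $4\epsilon a$, $a\in S$, on a plateau of length $\sqrt\epsilon$. It crosses a gap of class $j$ on an interval of length $\sqrt\epsilon\,2^{dj/2}$, by a rescaled copy of one fixed smooth step. It is constant before the first plateau and after the last. Then $|\eta''|\le C$.

Take the largest $r$ such that

$$4\epsilon M\le1,\qquad\sqrt\epsilon\Big(2^r+\sum_{j<r}2^{r-1-j}2^{dj/2}\Big)\le1,$$

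and place the plateaus in $[0,1]$. The expression in parentheses is $O(r\sqrt M)$ for $d=2$ and $O(\sqrt M)$ for $d=3$. Hence, for small $\epsilon$,

$$
M\ge\frac{c}{\epsilon\log^2(1/\epsilon)}\quad(d=2),\qquad M\ge\frac c\epsilon\quad(d=3).\tag{5.1}
$$

Let $\zeta:\mathbb R\to[0,1]$ be a smooth function supported in the plateaus, equal to 1 at their midpoints, with $\sqrt\epsilon|\zeta'|+\epsilon|\zeta''|\le C$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ which vanishes on $\bigcup I_i$ and equals 1 at distance at least $1/4$ from this union.

Put $G^0(x)=t=(x_{m+1},\dots,x_{m+q})$. For $1\le i\le q$, let $G^i(x)\in\mathbb R^q$ have $i$-th coordinate

$$\eta(x_1-2i)+\sum_{l=2}^d2^{l-1}\eta(x_l),$$

and let its other coordinates be $x_{d+1},\dots,x_{d+q-1}$. Define

$$\bar F=\sum_{i=0}^q\chi_i(x_1)G^i,$$

$$F_p=\epsilon\chi_0(x_1)\sum_{l=1}^m\cos^2(\pi\nu x_l)-\epsilon\sum_{i=1}^q\zeta(x_1-2i)\prod_{l=2}^d\zeta(x_l)+\varphi(x_1)^2|x''|^2.$$

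i) *Convexity.* The first and second derivatives of $F$ are uniformly bounded on $X$. The map $\bar F$ is affine in $x''$, and its mixed derivatives in $x'$ and $x''$ vanish where $\varphi\ne1$. For $\xi=(\xi',\xi'')$ we obtain

$$|\nabla^2\bar F[\xi,\xi]|\le C|\xi'|^2+C\varphi|\xi'||\xi''|,$$

$$\nabla^2F_p[\xi,\xi]\ge2\varphi^2|\xi''|^2-C\varphi|\xi'||\xi''|-C|\xi'|^2.$$

Thus $\nabla^2F_p[\xi,\xi]+2K|\xi'|^2\ge\kappa|\nabla^2\bar F[\xi,\xi]|$ for a fixed $K$. By (3.1), $f$ is $D$-convex.

Divide the region $x_1\in I_0$, $t\in[0,4\epsilon(M-1)]^q$ into $\nu^m(M-1)^q$ cells by the hyperplanes $x_l\in\nu^{-1}\mathbb Z$ ($l\le m$) and $t_i\in4\epsilon\mathbb Z$. In this region $\bar F=t$ and $F_p\ge0$.

ii) *The boundaries of the cells in $X$ miss $E_\epsilon$.* If $x_l\in\nu^{-1}\mathbb Z$ for some $l\le m$, moving $x_l$ to a grid midpoint lowers $F$ by $\epsilon e$.

If $t_i\in4\epsilon\mathbb Z$, choose a point $\tilde x$ as follows. Take $\tilde x_1-2i,\tilde x_2,\dots,\tilde x_d$ to be midpoints of plateaus for which the $i$-th coordinate of $G^i$ is $t_i$. Choose the next $q-1$ coordinates to match the other entries of $t$. Then $F(\tilde x)=(t,-\epsilon)$.

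iii) *The centres of the cells are efficient.* A centre has value $(t,0)$, with every $t_i$ at distance $2\epsilon$ from $4\epsilon\mathbb Z$. If $F(\tilde x)\le_D(t,0)$, then

$$|t-\bar F(\tilde x)|\le-F_p(\tilde x)\le\epsilon.$$

But $F_p(\tilde x)<0$ would force a coordinate of $\bar F(\tilde x)$ to lie in $4\epsilon\mathbb Z$, which is impossible. Hence $F(\tilde x)=(t,0)$.

It follows that $\beta_0(\epsilon)\ge\nu^m(M-1)^q$.

**Proof of Theorem 5.1.** For $k\ge2$ we have $\gamma=q+m/2$, so Example 5.2 and (5.1) give the assertion. For $k=1$, Example 5.1 gives it along a sequence of tolerances with bounded successive ratios. Since $\beta_0$ is nonincreasing in the tolerance, it holds for all small $\delta$. ∎

Theorems 4.2 and 5.1 together determine the exponent.

**Corollary 5.1.** *Let $n\ge p$ and $1\le k\le n$, and fix $D$ and $e$. With the suprema taken over normalized programs of rank at most $k$,*

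$$\lim_{\delta\to0^+}\frac{\log\sup\beta_0(\delta)}{\log(1/\delta)}=\lim_{\delta\to0^+}\frac{\log\sup\beta(\delta)}{\log(1/\delta)}=\gamma.$$

A map with bounded second derivatives becomes $D$-convex after adding a multiple of $|x|^2e$, and the maps in Example 5.2 have uniformly bounded second derivatives. So $(n+p-1)/2$ is also the exact exponent for vector programs with uniformly $C^2$-bounded objectives on compact convex subsets of $B$, provided that $n\ge\max\{p,2\}$.

Two points are not settled here. For $n<p$ the upper bound remains valid, but we do not determine the exact exponent. For $n\ge p\ge2$ and $k\ge2$, a power of $\log(1/\delta)$ separates our bounds when $k=2$ or $n=p$.
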